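# Multiple Data Splitting with Arbitrary Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In data splitting, one part of a sample chooses a test and another part carries it out. Averaging over all splits removes the dependence on an arbitrary partition, but the average must then be calibrated. Existing methods are conservative, or use a vanishing fraction of the data for selection, or impose regularity conditions on the selection rule. In general, the null distribution of the average cannot even be estimated consistently. We show that asymptotically exact calibration is nevertheless possible when any fixed fraction of the sample is given to a completely arbitrary selection rule. The probabilities with which observations enter the splits are moved along a differential equation, and the average is recorded along the way. In the limit, the resulting path determines the conditional distribution of the position of the observed sample on it. This yields nonrandomized tests that do not depend on the order of the data. When selection stabilizes, they have the power of the full-sample test that knows the selected statistic in advance. In Moran's problem, where selection does not stabilize, the method recovers the Chi-squared test in both fixed and growing dimension.

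KEY WORDS: Conditional Inference, Cross-fitting, Data Splitting, P-values, U-statistics.

## 1 Introduction

Moran (1973) and Cox (1975) studied tests in which a statistic is chosen on one portion of the data and evaluated on the rest. The attraction is that nothing needs to be known about how the choice was made. The drawbacks are that the answer depends on the split and that only part of the sample is used for testing. One would like to remove both drawbacks by averaging over splits, while keeping the freedom to select in any way.

Romano and DiCiccio (2019) gave two kinds of methods for this purpose; see also DiCiccio et al. (2020). The first kind, such as doubling the average or median p-value, is always valid but typically very conservative. Related rules appear in Meinshausen et al. (2009) and Gasparin et al. (2025). The second kind has asymptotic level exactly $\alpha$. For the average over all splits, it requires the selection and testing portions together to have size $o(\sqrt n)$. Romano and DiCiccio asked whether this can be extended so that a large portion of the data is used for selection, and so that each split uses the whole sample.

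Later work has answered this question under additional conditions. Central limit theorems for U-statistics now reach kernels of order $o(n)$ (Peng et al., 2022). For larger selection samples, normality holds if the selected statistic is stable or converges (Bayle et al., 2020; Austern and Zhou, 2025; Fava, 2025). This commonly fails under the null hypothesis, where selection is driven by noise. Fava (2026) obtains normality under weaker stability together with a locality condition, which can fail even for parametric learners. Guo and Shah (2025) allow nonnormal limits by subsampling, but need the aggregated statistic to have a limit law that is shared by much smaller samples. Sequential validation (Luedtke and van der Laan, 2016; Wager, 2024) needs no such conditions. Like a single split, however, it depends on an arbitrary ordering of the data.

The aim of this paper is to remove all conditions on the selection rule. The rule may use any fixed fraction of the sample less than one. It may be discontinuous and may change arbitrarily with $n$, as may the distribution and the dimension of the data. Two classes of tests are covered: arbitrary p-values computed on $o(n/\log n)$ test observations, and averages of learned scores computed on all the remaining observations. We construct a p-value that is asymptotically valid for every such rule. We also construct a critical value for the average over splits whose asymptotic level is exactly $\alpha$, provided only that the average is not degenerate at zero. Neither construction estimates the null distribution.

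Several ingredients have precedents. Tilting the empirical distribution along an influence function is due to Efron (1981), and van der Laan and Gruber (2016) update the direction of such a tilt continuously. Conditioning on a line through the observed data is the idea of directional tests (Fraser and Massam, 1985). The change of variables for flows on Gaussian space is due to Cruzeiro (1983), and Rotskoff and Vanden-Eijnden (2019) use weights along trajectories for Monte Carlo integration. Soloff et al. (2024) showed that averaging over subsamples smooths any algorithm. What appears to be new here is that the splits of a single data set generate such a flow, and that the change of variables holds for it with no model and no regularity of the learner.

Section 2 gives examples. Section 3 defines the flow and states the main theorem. Section 4 derives the tests and their power, and Section 5 lists open questions. All proofs are in the Appendix (Sections 6, 7, 8).

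## 2 Three Motivating Examples

Throughout, $X_1,\dots,X_n$ are i.i.d. $P$, $X_S$ is the unordered sample indexed by $S$, and $Pf=\int f\,dP$.

**Example 2.1. (Arbitrary p-values)** A test is selected using $b_1$ observations and applied to $b_2$ others. Under $H_0$, the resulting p-value is valid conditionally on the selection data. Let $\bar p_n$ be its average over all pairs of disjoint subsets of sizes $b_1$ and $b_2$. This is the statistic of Romano and DiCiccio (2019, Section 4.2). We are interested in $b_1$ proportional to $n$.

**Example 2.2. (Learned Scores)** A learner maps $X_S$ to a function $\varphi_S$, and $H_0$ implies $P\varphi_S\le0$ whatever the learner does. For moment inequalities, $\varphi_S$ is a selected convex combination of the moments. For testing $E(Y\mid V)=0$, it is $y$ times a regression function fitted by any method. In Moran's problem of testing that a mean vector is zero,
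$$\varphi_S(x)=\Big\langle x,\ \sum_{j\in S}X_j\Big\rangle\Big/\Big|\sum_{j\in S}X_j\Big| ,\qquad \varphi_\emptyset=0. \tag{2.1}$$
Let each index enter $S$ independently with probability $\rho$. The statistic is the average over $S$ of
$$\frac{1}{(1-\rho)\sqrt n}\sum_{i\notin S}\varphi_S(X_i). \tag{2.2}$$
Every split uses the whole sample. Already for scores like (2.1), averages over splits need not be asymptotically normal (Kim and Ramdas, 2024; Guo and Shah, 2025).

**Example 2.3. (A Null Distribution That Cannot Be Estimated)** Let $X=(V,Y)$ with $V\sim N(\theta,1)$ and $Y\sim N(0,1)$ independent. Take $\rho=1/2$ and $\varphi_S(v,y)=y\,\mathrm{sign}(\sum_{j\in S}V_j)$, so the null hypothesis holds for every $\theta$. For $\theta=O(n^{-1/2})$, the central limit theorem applied to the random split shows that the average of (2.2) is
$$\{2\Phi(\sqrt n\,\bar V)-1\}\sqrt n\,\bar Y+o_P(1).$$
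Its limit laws under $\theta=0$ and $\theta=n^{-1/2}$ differ. These sequences are contiguous, so no estimator of the null distribution is consistent under both.

## 3 A Flow on the Splits

### 3.1 Setup

Fix $\rho\in(0,1)$ and $\gamma\in(0,1-\rho)$. Let $0<\tau\le\gamma$ and $m=n\tau$. Independently, each index is put in the selection set $S$ with probability $\rho$, in the test set $U$ with probability $\tau$, and is otherwise unused. A split yields a statistic $h=h(X_S;X_U)$, whose large values count against $H_0$. We assume that $h$ is square integrable for all sizes of the two samples. If it uses a random seed, replace it by its average over the seed. Everything except $\rho$ and $\gamma$ may depend on $n$, including $P$ and the sample space.

Define the conditional mean, the influence function of a test observation, and the remainder by
$$\mu=\mu(X_S,|U|)=E(h\mid S,U,X_S),$$
$$\psi_S(x)=\sqrt m\,E(h-\mu\mid S,X_S,\ j\in U,\ X_j=x),$$
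$$h=\mu+m^{-1/2}\sum_{j\in U}\psi_S(X_j)+r .$$
Here $j$ is any index outside $S$, and $\psi_S=0$ if there is none. Note that $P\psi_S=0$. These quantities are used only in the analysis.

**Assumption A.**

(i) For a constant $K$, $P\psi_S^2\le K$ whenever $|S|\le(1+\rho)n/2$. Moreover, $E\,P(\psi_S^2I\{|\psi_S|>B_n\})\to0$ for some $B_n$ with $B_n^2\log n/n\to0$.

(ii) $\tau Er^2\to0$ and $\tau E\{\mu(X_S,|U|+1)-\mu(X_S,|U|)\}^2\to0$.

The assumption does not restrict how the chosen statistic varies with $X_S$. Section 7 shows that it holds in the following two cases.

- *P-values.* Here $|h|\le1/2$, for instance $h=1/2-p$, and $m=o(n/\log n)$.
- *Scores.* Here $h=m^{-1/2}\sum_{j\in U}\varphi_S(X_j)$, with any $\tau$. We require that $\mathrm{Var}_P(\varphi_S)\le K$, that $E(P\varphi_S)^2=o(n)$, and that $\{\varphi_S(X)-P\varphi_S\}^2$ is uniformly integrable for a fresh observation $X$.

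The null hypothesis enters through one of the conditions
$$E\mu_+^2=o(\tau), \tag{3.1}$$
$$E\mu^2=o(\tau). \tag{3.2}$$
Condition (3.1) holds for conditionally valid p-values and for scores with $P\varphi_S\le0$. Condition (3.2) holds for conditionally uniform p-values and for scores with $P\varphi_S=0$.

### 3.2 The Path of the Average

For $\omega,\nu\in\mathbb R^n$, let $E_{\omega,\nu}$ denote the average over splits, with the data fixed, when index $i$ enters $S$ with probability $\rho\omega_i$ and $U$ with probability $\tau\nu_i$. This is a polynomial in $(\omega,\nu)$. Put
$$A(\omega,\nu)=\tau^{-1/2}E_{\omega,\nu}h,$$
$$a_i(\omega)=\frac{\partial A}{\partial\nu_i}(\omega,\omega)=\tau^{1/2}E_{\omega,\omega}\{h(X_{S\setminus i};X_{U\cup i})-h(X_{S\setminus i};X_{U\setminus i})\}.$$
Thus $a_i$ is the average contribution of $X_i$ as a test observation. Starting from $\omega(0)=\mathbf 1=(1,\dots,1)$, solve
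$$\frac{d\omega_i}{dt}=\omega_i\Big\{a_i(\omega)-\frac1n\sum_j\omega_ja_j(\omega)\Big\} \tag{3.3}$$
forward and backward in time. The weights stay positive and sum to $n$. If some weight reaches $1/(\rho+\tau)$, hold the solution fixed from there on. On a bounded time interval, this will have probability tending to zero. Define
$$T_n(t)=A(\omega(t),\omega(t)).$$
Then $T_n(0)$ is the ordinary average over all splits, rescaled. The whole path is a symmetric, nonrandomized function of the data.

**Remark 3.1.** For scores, $a_i(\omega)=n^{-1/2}E_{\omega,\omega}\varphi_{S\setminus i}(X_i)$ is a scaled out-of-bag score and $A(\omega,\omega)=\sum_i\omega_ia_i(\omega)$. The path does not depend on $\tau$, and $T_n(0)$ is exactly the average of (2.2). A single run of the learner gives an unbiased estimate of the entire vector $a(\omega)$, with entries $n^{-1/2}I\{i\notin S\}\varphi_S(X_i)/(1-\rho\omega_i)$. So the path can be approximated by drawing splits and updating the weights multiplicatively. The results below concern the exact averages.

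### 3.3 The Main Theorem

Give $C(\mathbb R)$ the topology of uniform convergence on bounded intervals. For $T\in C(\mathbb R)$, write $T^s(t)=T(s+t)$ and
$$w(t)=w_T(t)=\exp\Big\{-\int_0^tT(u)\,du\Big\}.$$
Call a random path $T$ *self-weighting* if, for all $s\in\mathbb R$ and all measurable $G\ge0$,
$$E\{w(s)\,G(T^s)\}=E\,G(T). \tag{3.4}$$
Informally, given the path up to translation, the location of its origin has density proportional to $w$. Lemma 8.1 makes this precise. Finally, let $D_n(t)=\tau^{-1/2}E_{\omega(t),\omega(t)}\mu$.

**Theorem 3.1.** *Under Assumption A, whether or not $H_0$ is true, the sequence $T_n-D_n$ is tight in $C(\mathbb R)$. Every subsequential limit is self-weighting and has real analytic paths. Uniformly on bounded intervals, $D_n\le o_P(1)$ under (3.1) and $D_n=o_P(1)$ under (3.2).*

The limit law may be nonnormal and may depend on nuisance parameters that cannot be estimated. The point is that $w$ is observed.

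**Remark 3.2.** The following heuristic is not used in the proof. Suppose the data reduce to $z\sim N(\theta,I)$, and let $g(z)$ be the selected direction averaged over splits. The averaged statistic is then $\langle z,g(z)\rangle-\operatorname{div}g(z)$, and the null hypothesis says $\langle\theta,g\rangle=0$. Along a solution of $z'=g(z)$, this statistic is the rate at which the Gaussian measure of a small transported volume decays. Equation (3.3) carries out this motion without knowing what $z$ is.

## 4 Asymptotically Level α Tests for Any Selection Rule

Fix $\alpha\in(0,1)$, and write $w_n=w_{T_n}$.

### 4.1 A p-value From the Path

**Procedure 4.1.**

- *Fix $R>0$ and compute $T_n(t)$ for $-R\le t\le2R$.*
- *Set*
$$\hat p_{n,R}=\int_0^{2R}w_n(t)\,dt\Big/\int_{-R}^{R}w_n(t)\,dt .$$
- *Reject $H_0$ if $\hat p_{n,R}\le\alpha$.*

For large $R$, this is essentially the fraction of the mass of $w_n$ lying ahead of the observed sample. The longer range in the numerator makes the test valid for every $R$.

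**Theorem 4.1.** *Suppose Assumption A holds.*

*(i) Under (3.1), $\limsup_nP(\hat p_{n,R}\le\alpha)\le\alpha$ for every $R$.*

*(ii) Let $\kappa_{n,R}=\int_{R<|t|<2R}w_n\big/\int_{-R}^Rw_n$. Under (3.2), for every $\delta>0$,*
$$\liminf_nP(\hat p_{n,R}\le\alpha)\ge\alpha-\delta-\limsup_nP(\kappa_{n,R}>\delta).$$

Since the sequences are arbitrary, (i) is a uniform statement. For p-values, it holds with a supremum over all distributions, all selection rules and all conditionally valid tests inside the limit. Part (ii) bounds the conservativeness in terms of an observable quantity.

### 4.2 An Exact Critical Value for the Average Over All Splits

Procedure 4.1 can be conservative if $w_n$ does not decay. The next procedure has no such exception. It compares $T_n(0)$ with a slowly varying upper $\alpha$ quantile of the path, weighted by $w_n$. The quantile is found by a gradient iteration of the kind used by Gibbs and Candès (2021). The tuning constants are chosen to keep the proof short.

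**Procedure 4.2.**

- *Fix an integer $k\ge1$. Put $\eta=1/k$, $\ell=k^3$ and $\chi(x)=\min\{1,(1+x/\eta)_+\}$. For a function $g$ on $\mathbb R$, define*
$$(\mathcal Kg)(t)=\frac1\ell\int_{t-\ell}^{t}\frac{\int_u^{u+\ell}g\,w_n}{\int_u^{u+\ell}w_n}\,du .$$
- *Starting from the function $c_0=0$, iterate $c_{j+1}=c_j+\eta\,\mathcal K\{\chi(T_n-c_j)-\alpha\}$.*
- *Reject $H_0$ if $T_n(0)>\hat c_{n,k}:=c_{k^3}(0)$.*

**Theorem 4.2.** *Suppose Assumption A and (3.2) hold. There is a constant $C$, depending only on $K$ and $\gamma$, such that*
$$\limsup_nP\{T_n(0)>\hat c_{n,k}\}\le\alpha+C/k .$$
*If, in addition,*
$$\lim_{\delta\downarrow0}\limsup_nP\{|T_n(0)|\le\delta\}=0, \tag{4.1}$$
*then*
$$\lim_{k\to\infty}\limsup_{n}\big|P\{T_n(0)>\hat c_{n,k}\}-\alpha\big|=0 .$$
*In particular, the rejection probability tends to $\alpha$ if $k=k_n\to\infty$ slowly enough.*

Condition (4.1) says only that the statistic has no asymptotic mass at zero. The following corollary returns to the statistic of Romano and DiCiccio.

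**Corollary 4.1.** *In Example 2.1, suppose $b_1\le(1-\delta)n$ for some fixed $\delta\in(0,1)$ and $1\le b_2=o(n/\log n)$. Take $\rho=1-\delta/2$ and $\tau=2b_2/n$. Let $h$ be the average of $1/2-p$ over all subsets of $S$ of size $b_1$ and of $U$ of size $b_2$, with $h=0$ if either set is too small. Then the following hold for every selection rule.*

*(i) If the p-values are conditionally valid, Procedure 4.1 has asymptotic level at most $\alpha$.*

*(ii) Procedure 4.2 rejects when $\bar p_n$ falls below a data-dependent cutoff. If the p-values are conditionally uniform and $\sqrt{n/b_2}\,(\bar p_n-1/2)$ satisfies (4.1), its rejection probability tends to $\alpha$ when $k_n\to\infty$ slowly enough.*

### 4.3 Power

The next result gives consistency without stability. It also shows that the protection against unstable selection costs nothing when selection is in fact stable.

**Theorem 4.3.** *Suppose Assumption A holds.*

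*(i) If $\mu/\sqrt\tau\to\infty$ in probability and $E\mu_-^2=O(\tau)$, both procedures reject with probability tending to one, for every $R$ and $k$.*

*(ii) Suppose $E(\mu/\sqrt\tau-\Delta)^2\to0$ for a constant $\Delta$, and $E\,P(\psi_S-\psi_n^*)^2\to0$. Here the $\psi_n^*$ are nonrandom, $P\psi^*_n=0$, $P\psi_n^{*2}\to\sigma^2>0$, and $\psi_n^{*2}(X)$ is uniformly integrable. Let*
$$V_n=\sigma^{-1}\Big\{\Delta+n^{-1/2}\sum_{i=1}^n\psi_n^*(X_i)\Big\}.$$
*As $n\to\infty$ and then $R,k\to\infty$, each procedure agrees with the test $V_n>z_{1-\alpha}$ with probability tending to one. The limiting power is $\Phi(\Delta/\sigma-z_{1-\alpha})$.*

For scores, we may take $\tau$ fixed, and then $\mu/\sqrt\tau=\{1+o_P(1)\}\sqrt n\,P\varphi_S$. So $V_n$ is the full-sample $z$-statistic of an analyst who knows the limiting score in advance. A single split has $\sqrt{1-\rho}\,\Delta$ in place of $\Delta$.

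Full power can also be recovered when the selected score remains random in the limit.

**Theorem 4.4.** *Let $X_i\sim N(\theta_n,I_d)$ with $n|\theta_n|^2=O(\sqrt d)$, where $d$ is fixed or tends to infinity at any rate. Use Moran's score (2.1) with any $\rho$. Let $p_n^{\chi}$ be the p-value of the Chi-squared test based on $n|\bar X|^2$. Then, for every $\delta>0$,*
$$\lim_{R\to\infty}\limsup_nP(|\hat p_{n,R}-p_n^\chi|>\delta)=0 .$$

The procedure makes no use of normality, of the covariance matrix, or of which regime applies.

## 5 Conclusion and Open Questions

An average over splits can be calibrated at asymptotic level exactly $\alpha$ with no condition on the selection rule, even when most of the sample is used for selection. The information needed is contained in how the average responds to reweighting the splits. The results are asymptotic, and several questions remain.

- How fast is the convergence, and how should $R$ and the number of sampled splits be chosen? We have given neither rates nor a numerical study.
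- For general nonlinear p-values, we need $b_2=o(n/\log n)$. Is exact calibration possible when both portions are proportional to $n$ and Assumption A(ii) fails?
- Can $\rho$ tend to one, as in leave-one-out methods?
- Outside the settings of Theorems 4.3 and 4.4, when is Procedure 4.1 at least as powerful as a single split?

## 6 Appendix A: Proof of Theorem 3.1

Write $\epsilon=n^{-1/2}$ and $B=B_n$, and assume without loss that $B\to\infty$. For vectors and arrays, $|\cdot|$ is the square root of the sum of squared entries. Constants $C$ never depend on $n$ or on the data. Balls are centered at $\mathbf 1$.

Generate the test set in two stages. First put index $i$ in $S$ with probability $\rho\omega_i$, or in a pool $W$ with probability $\gamma\nu_i$. Then keep each element of $W$ in $U$ with probability $\tau/\gamma$. This leaves $E_{\omega,\nu}$ unchanged on functions of $(S,U)$. For a function $g$ of the split, with the data fixed, put $\|g\|^2=E_{\mathbf 1,\mathbf 1}|g|^2$.

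### 6.1 Two Deterministic Lemmas

**Lemma 6.1.** *Let $g$ be a vector-valued function of the split. For complex $\omega,\nu$ in the ball of radius $M$, the following hold with $C=C(\rho,\gamma,M)$.*

*(i) $|E_{\omega,\nu}g|\le C\|g\|$. For scalar $g$, the gradient in $(\omega,\nu)$ obeys the same bound.*

*(ii) $G(\omega)=E_{\omega,\omega}g$ is affine in each coordinate, and $|\nabla^qG|\le C\|g\|$ for $q=1,2,3$.*

PROOF. Averaging over $U$ given $(S,W)$ does not increase $\|g\|$, so assume $g=g(S,W)$. Let $N_i=I\{i\notin S\cup W\}/(1-\rho-\gamma)$, $\xi_i=I\{i\in S\}-\rho N_i$ and $\zeta_i=I\{i\in W\}-\gamma N_i$. Both $\xi_i$ and $\zeta_i$ have mean zero, and
$$E_{\omega,\nu}g=E_{\mathbf 1,\mathbf 1}\Big[g\prod_i\{1+(\omega_i-1)\xi_i+(\nu_i-1)\zeta_i\}\Big].$$
The product has squared norm at most $\exp\{C(|\omega-\mathbf 1|^2+|\nu-\mathbf 1|^2)\}$. The Cauchy–Schwarz inequality gives the first bound. Cauchy's estimate along complex lines gives the gradient bound.

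For (ii), write $G(\mathbf 1+x)=\sum_Jc_J\prod_{i\in J}x_i$ and $s^2=\mathrm{Var}(\xi_i+\zeta_i)$. Bessel's inequality gives $\sum_J|c_J|^2s^{-2|J|}\le\|g\|^2$. For a set $I$ of $q$ distinct indices, Cauchy–Schwarz gives
$$|\partial_IG(\mathbf 1+x)|^2\le e^{2s^2|x|^2}\sum_{J\supseteq I}|c_J|^2(2s^2)^{q-|J|}.$$
Sum over $I$ and use $\binom{|J|}{q}\le2^{|J|}$. Derivatives with a repeated index vanish. ∎

The next lemma compares deleting an observation with differentiating in its weight. The errors, summed over all observations, stay bounded.

**Lemma 6.2.** *Let $f:\mathbb R^N\to\mathbb R^N$ be affine in each coordinate, with $|\nabla^qf|\le C_1$ for $q=1,2,3$ on a convex set $\mathcal C$. Let $x+\Psi_t(x)$ be the solution of $y'=f(y)$ started at $x$. Fix $x$ and $n\le N$. Suppose that, for $|t|\le R$ and $i\le n$, the solutions started at $x$ and $x-e_i$ lie in $\mathcal C$, as do their translates by $\pm e_i$. Then, for $|t|\le R$ and $C=C(C_1,R)$,*
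$$\sum_{i\le n}|\Psi_t(x-e_i)-\Psi_t(x)|^2\le C,\qquad\sum_{i\le n}|\Psi_t(x-e_i)-\Psi_t(x)+\partial_i\Psi_t(x)|\le C .$$

PROOF. Let $y(t)$ be the solution from $x$, and $d_i(t)=\Psi_t(x-e_i)-\Psi_t(x)$. Since $f(z-e_i)=f(z)-\partial_if(z)$,
$$d_i'=f(y-e_i+d_i)-f(y-e_i)-\partial_if(y)=f(y+d_i)-f(y)-\partial_if(y+d_i).$$
The first form and Gronwall's inequality give $\sup_t|d_i(t)|\le C\int_{-R}^R|\partial_if(y(u))|\,du$. Hence
$$\sum_i\sup_t|d_i(t)|^2\le C\int_{-R}^R|\nabla f(y(u))|^2du\le C .$$
Next, $(\partial_i\Psi_t)'=\nabla f(y)\,\partial_i\Psi_t+\partial_if(y)$. By the second form and Taylor's theorem, $q_i=d_i+\partial_i\Psi_t(x)$ satisfies $q_i(0)=0$ and
$$|q_i'|\le C|q_i|+C|d_i|^2+|\nabla\partial_if(y)|\,|d_i| .$$
The last terms sum over $i$ to at most $|\nabla^2f(y)|(\sum_i|d_i|^2)^{1/2}\le C$. Apply Gronwall's inequality again. ∎

### 6.2 Reduction to Scores

Let $\tilde\psi_S$ be any function determined by $X_S$ with $P\tilde\psi_S=0$ and $E\,P(\psi_S-\tilde\psi_S)^2\to0$. Define
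$$v_j(\omega)=\epsilon E_{\omega,\omega}\tilde\psi_{S\setminus j}(X_j),\qquad Z=\frac\epsilon\gamma\sum_{j\in W}\tilde\psi_S(X_j),\qquad H(\omega)=\langle\omega,v(\omega)\rangle .$$
Note that $E_{\omega,\nu}Z=\langle\nu,v(\omega)\rangle$, so $H(\omega)=E_{\omega,\omega}Z$.

**Lemma 6.3.** *There is a scalar function $\lambda(\omega)$ such that, uniformly on each ball of fixed radius,*
$$A(\omega,\omega)=\tau^{-1/2}E_{\omega,\omega}\mu+H(\omega)+o_P(1),\qquad|a(\omega)-v(\omega)-\lambda(\omega)\mathbf 1|=o_P(1).$$

PROOF. Let $\bar r$ be the average of $r$ over $U$, given $(S,W)$ and the data. Then
$$A(\omega,\nu)=\tau^{-1/2}E_{\omega,\nu}\mu+\langle\nu,v(\omega)\rangle+E_{\omega,\nu}g,\qquad g=\frac\epsilon\gamma\sum_{j\in W}(\psi_S-\tilde\psi_S)(X_j)+\tau^{-1/2}\bar r .$$
The first part of $g$ has second moment at most $\gamma^{-2}E\,P(\psi_S-\tilde\psi_S)^2\to0$.

For the second part, condition on $(S,X_S)$. For $j\notin S$, let $Y_j$ equal $X_j$ if $j\in U$ and a blank symbol otherwise. Define $Y_j'$ likewise from $W$. The pairs $(Y_j,Y_j')$ are i.i.d. Since $h-\mu$ has mean zero given $U$, its Hájek projection on the $Y_j$ is $m^{-1/2}\sum_{j\in U}\psi_S(X_j)$. Thus $r$ has only Hoeffding components of order at least two. With $\pi=\tau/\gamma$, any square integrable $\phi$ satisfies
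$$\mathrm{Var}\,E\{\phi(Y_j)\mid Y_j'\}=\pi^2\,\mathrm{Var}\,\phi(Y_j')\le\pi\,\mathrm{Var}\,\phi(Y_j).$$
Taking tensor products, conditioning on the $Y'_j$ multiplies the variance of a component of order $q$ by at most $\pi^q$, and the components remain orthogonal. Hence $\tau^{-1}E\bar r^2\le\gamma^{-2}\tau Er^2\to0$. So $\|g\|=o_P(1)$, and Lemma 6.1(i) shows that $E_{\omega,\nu}g$ and its gradient are uniformly $o_P(1)$.

It remains to differentiate the term involving $\mu$. Put
$$\lambda(\omega)=\tau^{1/2}E_{\omega,\omega}\{\mu(X_S,|U|+1)-\mu(X_S,|U|)\}.$$
The derivative of $\tau^{-1/2}E_{\omega,\nu}\mu$ in $\nu_i$, at $\nu=\omega$, is $\lambda$ evaluated with $\omega_i$ replaced by zero. This equals $\lambda(\omega)-\omega_i\partial_i\lambda(\omega)$. By Lemma 6.1(ii) and Assumption A(ii), $|\nabla\lambda|=o_P(1)$ uniformly on the ball. ∎

For the rest of this section, take $\tilde\psi_S$ to be $\psi_SI\{|\psi_S|\le B\}$ minus its mean when $|S|\le(1+\rho)n/2$, and zero otherwise. The latter case has exponentially small probability, so Assumption A(i) gives $E\,P(\psi_S-\tilde\psi_S)^2\to0$. Also $P\tilde\psi_S^2\le K$ and $|\tilde\psi_S|\le2B$. Put $\Xi=\|Z\|$, so that $E\Xi^2\le K/\gamma$.

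### 6.3 An Auxiliary Flow

Fix $R$ and consider, for $|t|\le R$,
$$\omega'=f(\omega),\qquad f_j(\omega)=\omega_jv_j(\omega), \tag{6.1}$$
started at $\mathbf 1$ or at $\mathbf 1-e_i$. Since $v_j$ does not depend on $\omega_j$, $f$ is affine in each coordinate. Write $\tilde\omega(t)$ for the solution from $\mathbf 1$, and $H_n(t)=H(\tilde\omega(t))$.

*Step 1: The solutions stay in a fixed ball.* While the $\rho\omega_j$ are probabilities, $|v_j|\le2\epsilon B\to0$. So for large $n$ and all data the solutions exist, and each nonzero coordinate lies between $e^{-2\epsilon BR}$ and $e^{2\epsilon BR}$. In particular, $|H_n(t)|\le C\sqrt nB$.

Let $Q=n^{-1}\sum_{j\notin S}\tilde\psi_S(X_j)^2\le4B^2$. Bernstein's inequality, given $(S,X_S)$, yields $P(Q>2K)\le e^{-cn/B^2}$. By Markov's inequality, the event
$$\mathcal G=\{\|(Q-2K)_+\|^2\le1/n\}$$
fails with probability smaller than any power of $1/n$.

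Work on $\mathcal G$. Lemma 6.1 applies to $v$ with $g=(\epsilon\tilde\psi_{S\setminus j}(X_j))_j$, for which $\|g\|^2=E_{\mathbf 1,\mathbf 1}Q/(1-\rho)\le C$. It applies to $H$ with $g=Z$. By the product rule, on each complex ball of fixed radius,
$$|\nabla^qf|\le C,\qquad|\nabla^qH|\le C\,\Xi,\qquad q=0,1,2,3. \tag{6.2}$$
Along the solutions, and inside the ball of radius $M$, Jensen's inequality and Lemma 6.1(i) give the sharper bound
$$|v(\omega)|^2\le E_{\omega,\omega}\frac1n\sum_{j\notin S}\frac{\tilde\psi_S(X_j)^2}{1-\rho\omega_j}\le\frac{2}{1-\rho}\Big(2K+\frac{C(M)}{\sqrt n}\Big).$$
So for large $n$ the speed is at most a constant $C_0$ that does not depend on $M$. Taking $M=C_0R+3$, all the solutions and their translates by $\pm e_i$ remain in the ball.

*Step 2: Comparison with (3.3).* On the hyperplane $\sum_i\omega_i=n$, the term $\lambda(\omega)\mathbf 1$ cancels from (3.3). By Lemma 6.3, the right side of (3.3) is then $f(\omega)-\omega H(\omega)/n$ plus a vector of norm $o_P(1)$, uniformly on the ball. Also $|\omega H(\omega)/n|\le C\Xi/\sqrt n$. By (6.2) and Gronwall's inequality,
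$$\sup_{|t|\le R}|\omega(t)-\tilde\omega(t)|=o_P(1),\qquad\sup_{|t|\le R}|T_n(t)-D_n(t)-H_n(t)|=o_P(1). \tag{6.3}$$
In particular, $\omega(t)$ stays in the ball with probability tending to one, and $\max_i|\omega_i(t)-1|=o_P(1)$. Lemma 6.1(i) now gives $D_n\le C\|\mu_+\|/\sqrt\tau$ and $|D_n|\le C\|\mu\|/\sqrt\tau$. This proves the last assertion of the theorem.

*Step 3: Tightness, analyticity and moments.* On $\mathcal G$, the bounds (6.2) and Picard iteration extend $\tilde\omega$ holomorphically to a disc of fixed radius about each $t\in[-R,R]$. On these discs $|H_n|\le C\Xi$. Thus
$$\sup_{|t|\le R}|H_n^{(q)}(t)|\le\Xi\,C^{q+1}q!\qquad\text{for all }q\ge0 .$$
For a fixed bound on $\Xi$, these inequalities define a compact subset of $C[-R,R]$ consisting of analytic functions. Since $E\Xi^2\le K/\gamma$, the sequence $H_n$ is tight and every limit $T$ has analytic paths. The variables $H_n(t)$ are bounded in $L^2$, and $ET(0)^2\le K/\gamma$.

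On $\mathcal G$, Jensen's inequality and Lemma 6.1(i) give $\exp\{c\sup_{|t|\le R}|H_n(t)|\}\le C\|e^{c|Z|}\|$ for each $c>0$. Given $(S,W,X_S)$, the variable $Z$ is a sum of independent centered terms bounded by $2\epsilon B/\gamma\to0$, with total variance at most $K/\gamma^2$. So $Ee^{2c|Z|}$ is bounded in $n$. By Fatou's lemma,
$$E\exp\Big\{c\sup_{|t|\le R}|T(t)|\Big\}<\infty\qquad\text{for all }c,R. \tag{6.4}$$

### 6.4 Integration by Parts

For a starting point $x$, let $L_t(x)$ be the integral of $H$ from time $0$ to $t$ along the solution of (6.1). Fix $t_1,\dots,t_q\in[-R,R]$ and a smooth, compactly supported $\phi$. Put $F(x)=\phi(L_{t_1}(x),\dots,L_{t_q}(x))$.

The solution from $\mathbf 1-e_i$ has $\omega_i\equiv0$, so $F(\mathbf 1-e_i)$ does not depend on $X_i$. On the other hand, $v_i(\mathbf 1)$ has mean zero given the other observations. Therefore
$$E\{H_n(0)F(\mathbf 1)\}=E\sum_iv_i(\mathbf 1)\{F(\mathbf 1)-F(\mathbf 1-e_i)\}. \tag{6.5}$$
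On $\mathcal G$, apply Lemma 6.2 to the field $(f,H/(1+\Xi))$ on $\mathbb R^{n+1}$. The last coordinate of $\Psi_t$ is $L_t/(1+\Xi)$. A Taylor expansion of $\phi$ then gives
$$\sum_i|F(\mathbf 1)-F(\mathbf 1-e_i)-\partial_iF(\mathbf 1)|\le C(1+\Xi)^2 .$$
Since $|v_i(\mathbf 1)|\le2\epsilon B$, the sum in (6.5) differs on $\mathcal G$ by at most $C\epsilon B(1+\Xi)^2$ from
$$\sum_iv_i(\mathbf 1)\partial_iF(\mathbf 1)=\frac{d}{ds}F(\tilde\omega(s))\Big|_{s=0}=\sum_l\partial_l\phi\cdot\{H_n(t_l)-H_n(0)\}.$$
The last equality uses $L_t(\tilde\omega(s))=L_{s+t}(\mathbf 1)-L_s(\mathbf 1)$. Off $\mathcal G$, both sums are at most $C\sqrt nB$ in absolute value, so their contribution to the expectation vanishes.

Now pass to a subsequential limit $T$, using the $L^2$ bound on $H_n(t)$. For the functional $F(T)=\phi(\int_0^{t_1}T,\dots,\int_0^{t_q}T)$, we obtain
$$E\{T(0)F(T)\}=E\,\frac{d}{du}F(T^u)\Big|_{u=0}. \tag{6.6}$$
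By (6.4) and smooth cutoffs, (6.6) extends to smooth $\phi$ such that $\phi$ and $\nabla\phi$ grow at most exponentially.

Let $G$ be a functional of this form with compactly supported $\phi$, and put $F_s(T)=w(s)G(T^s)$. Then (6.6) applies to $F_s$. Since $F_s(T^u)=F_{s+u}(T)/w(u)$,
$$\frac{d}{du}F_s(T^u)\Big|_{u=0}=\frac{\partial}{\partial s}F_s(T)+T(0)F_s(T).$$
Hence $E\,\partial F_s(T)/\partial s=0$, and by (6.4), $EF_s(T)$ is constant in $s$. This is (3.4) for such $G$. These functionals determine finite measures on $C(\mathbb R)$, so (3.4) holds for all measurable $G\ge0$. Together with (6.3), this proves Theorem 3.1. ∎

## 7 Appendix B: Verification of Assumption A

*P-values.* If $|h|\le1/2$, then $|h-\mu|\le1$ and so $|\psi_S|\le\sqrt m$. Take $B_n=\sqrt m$. Given $(S,X_S)$, the variance of $h-\mu$ is at most $1/4$. Its Hájek projection, identified in the proof of Lemma 6.3, has variance
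$$\frac{n-|S|}{n(1-\rho)}\,P\psi_S^2 .$$
Hence $P\psi_S^2\le1/2$ when $|S|\le(1+\rho)n/2$, and $Er^2\le1/4$. Since $|\mu|\le1/2$ and $\tau\to0$, part (ii) follows.

*Scores.* Here $\psi_S=\varphi_S-P\varphi_S$ unless $S$ is the whole sample, $r=0$, and $\mu=|U|\,m^{-1/2}P\varphi_S$. Uniform integrability gives (i) with $B_n=n^{1/4}$. The second expression in (ii) equals $E(P\varphi_S)^2/n$, which tends to zero. ∎

## 8 Appendix C: Proofs of the Results in Section 4

The first lemma places the origin at random in a window, a device from Besag and Clifford (1989).

**Lemma 8.1.** *Let $T$ be self-weighting, and let $u$ be independent of $T$ and uniform on $(-\ell,0)$. Put $N_T(u)=\int_u^{u+\ell}w_T$ and*
$$(\Pi F)(T,u)=\frac1{N_T(u)}\int_u^{u+\ell}F(T^s,u-s)\,w_T(s)\,ds .$$
*Then $E\,\Pi F=EF$, and $\Pi$ is an orthogonal projection on $L^2$.*

PROOF. From $w_T(s+t)=w_T(s)w_{T^s}(t)$, we get $1/N_T(u)=w_{T^s}(-s)/N_{T^s}(u-s)$. Substitute $u'=u-s$ and apply (3.4) for each $(u',s)$. The range of integration becomes $-\ell<u'<0$ and $u'<-s<u'+\ell$. So, for $F\ge0$,
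$$E\,\Pi F=\frac1\ell\int_{-\ell}^0E\Big\{\frac{F(T,u')}{N_T(u')}\int_{u'}^{u'+\ell}w_T(t)\,dt\Big\}du'=EF .$$
By Jensen's inequality, $\Pi$ is a contraction on $L^2$. It is idempotent, because $\Pi F$ is unchanged when the origin moves within the window. An idempotent contraction is an orthogonal projection. ∎

PROOF OF THEOREM 4.1. Write $\hat p_{n,R}=p(T_n)$. The functional $p$ is continuous. Let $T$ be self-weighting, and let $\mathcal E$ be the closed set of $t$ with $p(T^t)\le\alpha$. Equivalently,
$$\mathcal E=\Big\{t:\int_t^{t+2R}w\le\alpha\int_{t-R}^{t+R}w\Big\}.$$
Take a window $J=[u,u+\ell]$ with $\ell>2R$, and let $J'=[u+R,u+\ell-R]$. Let $t_1$ be the first point of $\mathcal E\cap J'$, and let $t_{j+1}$ be its first point at or after $t_j+2R$. The intervals $[t_j,t_j+2R]$ cover $\mathcal E\cap J'$. The intervals $[t_j-R,t_j+R]$ lie in $J$ and do not overlap. Hence $\int_{\mathcal E\cap J'}w\le\alpha\int_Jw$.

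Lemma 8.1 with $F=I\{0\in\mathcal E\cap J'\}$ gives $(1-2R/\ell)P\{p(T)\le\alpha\}\le\alpha$. Letting $\ell\to\infty$ shows that $P\{p(T)\le\alpha\}\le\alpha$.

The event $p\le\alpha$ can be written as
$$(1-\alpha)\int_0^Rw+\int_R^{2R}w\le\alpha\int_{-R}^0w .$$
Raising the path lowers $w$ on $t>0$ and raises it on $t<0$, so it preserves this event. Thus $p(T_n)\le\alpha$ implies $p(T_n-D_n+(D_n)_+)\le\alpha$. Under (3.1), the latter paths are tight with self-weighting limits. The portmanteau theorem gives (i).

For (ii), the reversed path $\check T(t)=-T(-t)$ has weight $w(-t)$, and it is self-weighting whenever $T$ is. Also $p(T_n)+p(\check T_n)=1+\kappa_{n,R}$. Hence
$$P\{p(T_n)>\alpha\}\le P\{p(\check T_n)\le1-\alpha+\delta\}+P(\kappa_{n,R}>\delta).$$
By the argument for (i), the first term on the right has limit superior at most $1-\alpha+\delta$. ∎

PROOF OF THEOREM 4.2. Let $T$ be a subsequential limit of $T_n$, and run the procedure on $T$. Each $c_j(0)$ is a bounded continuous functional of the path, and $c_j(t)$ is the same functional evaluated at $T^t$. So we may regard $c_j=c_j(0)$ and $g_j=\chi(T(0)-c_j)-\alpha$ as elements of $L^2$ of the law of $T$. On this space, $\mathcal K$ is $\Pi$ followed by averaging over $u$. By Lemma 8.1, it is self-adjoint, $0\le\mathcal K\le I$, and $\mathcal K1=1$.

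*The level.* Put $J(c)=E\int_0^{T(0)-c}\{\chi(x)-\alpha\}\,dx$. Then $J\ge-\eta$ and $J(0)\le E|T(0)|\le\sqrt{K/\gamma}$. Since $\chi$ has Lipschitz constant $1/\eta$,
$$J(c_{j+1})\le J(c_j)-\eta\langle g_j,\mathcal Kg_j\rangle+\tfrac\eta2\langle\mathcal Kg_j,\mathcal Kg_j\rangle\le J(c_j)-\tfrac\eta2\langle g_j,\mathcal Kg_j\rangle .$$
Also $g_{j+1}=g_j-\Lambda_j\mathcal Kg_j$, where $\Lambda_j$ is multiplication by a variable with values in $[0,1]$. Therefore
$$\mathcal K^{1/2}g_{j+1}=(I-\mathcal K^{1/2}\Lambda_j\mathcal K^{1/2})\,\mathcal K^{1/2}g_j ,$$
and $\langle g_j,\mathcal Kg_j\rangle$ is nonincreasing in $j$. Write $c$ and $g$ for the values at step $k^3$. Summing the inequalities for $J$ gives
$$(Eg)^2=\langle1,\mathcal Kg\rangle^2\le\langle g,\mathcal Kg\rangle\le\frac{2(\sqrt{K/\gamma}+\eta)}{\eta k^3}\le\frac{C^2}{k^2}.$$
Since $I\{x\ge0\}\le\chi(x)\le I\{x\ge-\eta\}$,
$$P\{T(0)\ge c\}\le\alpha+C/k,\qquad P\{T(0)>c\}\ge\alpha-C/k-P\{|T(0)-c|\le\eta\}. \tag{8.1}$$
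The first inequality and the portmanteau theorem prove the first claim.

*Near ties.* If a function has range of length at most one, its image under $\mathcal K$ has Lipschitz constant at most $1/\ell$. So every $c_j(\cdot)$ with $j\le k^3$ has Lipschitz constant at most $\eta k^3/\ell=\eta$. Lemma 8.1, with a window of length one, gives $P\{|T(0)-c|\le\eta\}\le E\,\Theta_\eta(T)$, where
$$\Theta_\eta(T)=\min\Big\{1,\ e^{\max_{|s|\le1}|T(s)|}\sup_x\int_{-1}^1\big(3-|T(s)-x|/\eta\big)_+ds\Big\}.$$
This functional is continuous in $T$ and decreases as $\eta\downarrow0$. If $T$ is analytic and nonconstant, the image of Lebesgue measure on $[-1,1]$ under $T$ has no atoms, so $\Theta_\eta(T)\to0$.

To exclude constant paths, apply (3.4) at $s=\pm1$ to the indicator that $T$ is constant. This gives $E[\{\cosh T(0)-1\}I\{T\text{ constant}\}]=0$. So a constant path is almost surely zero, and by (4.1) that event has probability zero.

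Thus $E\,\Theta_\eta(T)\downarrow0$ for every subsequential limit law. These laws form a compact set, so the convergence is uniform by Dini's theorem. The second claim follows from (8.1) and the portmanteau theorem. The statement about $k_n$ follows by a diagonal argument. ∎

PROOF OF COROLLARY 4.1. We have $|h|\le1/2$ and $m=2b_2$, so Assumption A holds. Also $\mu\le0$ in case (i) and $\mu=0$ in case (ii). By symmetry,
$$T_n(0)=P(|S|\ge b_1,\ |U|\ge b_2)\,\sqrt{n/(2b_2)}\,(1/2-\bar p_n).$$
The probability is bounded away from zero, because $P(|S|\ge b_1)\to1$ and $|U|$ has median $2b_2$. Apply Theorems 4.1 and 4.2. ∎

PROOF OF THEOREM 4.3. (i) Fix $x>0$. By Lemma 6.1(i), with probability tending to one and uniformly on a bounded interval,
$$D_n(t)\ge x\big(1-C\|I\{\mu<x\sqrt\tau\}\|\big)-C\|\mu_-\|/\sqrt\tau .$$
The first norm is $o_P(1)$, the last term is $O_P(1)$, and $x$ is arbitrary. So $D_n$, and hence $T_n$, tends to infinity in probability, uniformly on bounded intervals. If $T_n\ge x$ on $[-R,2R]$, then $\hat p_{n,R}\le1/(xR)$. Also $|\hat c_{n,k}|\le k^2$. Both claims follow.

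(ii) In Section 6, we may take $\tilde\psi$ to be the centered truncation of $\psi_n^*$. Then $v_j=\epsilon\tilde\psi(X_j)$ does not depend on $\omega$, and $H_n(t)=\sum_jv_je^{tv_j}$. We have $\max_j|v_j|\to0$, and $\sum_jv_j^2\to\sigma^2$ in probability. Lemma 6.1(i) gives $D_n=\Delta+o_P(1)$. Hence
$$T_n(t)=\sigma V_n+\sigma^2t+o_P(1),\qquad V_n\xrightarrow{d}N(\Delta/\sigma,1).$$
For the path $T(t)=\sigma x+\sigma^2t$,
$$p(T)=\frac{\Phi(x+2\sigma R)-\Phi(x)}{\Phi(x+\sigma R)-\Phi(x-\sigma R)}\to1-\Phi(x)\qquad(R\to\infty). \tag{8.2}$$
This settles Procedure 4.1.

For the same path, $w$ is proportional to a normal density $\bar w$, under which $T(t)\sim N(0,\sigma^2)$. As $k\to\infty$, $(\mathcal Kg)(0)-\int g\bar w\to0$ uniformly over $|g|\le1$. Using $|c_j(t)-c_j(0)|\le\eta|t|$, we get, uniformly in $j<k^3$,
$$c_{j+1}(0)-c_j(0)=\eta\{1-\Phi(c_j(0)/\sigma)-\alpha+o(1)\}.$$
Each step has size at most $\eta$. Outside any fixed neighborhood of $\sigma z_{1-\alpha}$, each step moves toward that point by at least a constant times $\eta$. Since $\eta k^3\to\infty$, we get $c_{k^3}(0)\to\sigma z_{1-\alpha}$. This settles Procedure 4.2. ∎

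PROOF OF THEOREM 4.4. Both p-values are invariant under rotations of the data, so we may average $\theta_n$ over its sphere. The likelihood ratio of this mixture to $\theta=0$ has second moment at most $\exp\{n^2|\theta_n|^4/(2d)\}=O(1)$. By contiguity, it suffices to treat $\theta=0$. Then Assumption A holds with $\mu=0$ and $\psi_S=\varphi_S$.

By Step 2 of Section 6.3, we may restrict attention to weights with $|\omega-\mathbf 1|\le M$ and $\max_i|\omega_i-1|\to0$. The error terms below are uniform over such weights. Put
$$z(\omega)=\epsilon\sum_j\omega_jX_j,\qquad z_n=z(\mathbf 1),\qquad Y=\epsilon\sum_{j\in S}X_j .$$

*Fixed $d$.* Let $Y'=(\epsilon/\gamma)\sum_{j\in W}X_j$. We have $\max_j|X_j|=o_P(\sqrt n)$ and $n^{-1}\sum_jX_jX_j^\top\to I$. By the Lindeberg theorem under $E_{\omega,\omega}$, the pair $(Y,Y')$ is asymptotically normal with mean $(\rho z,z)$, $\mathrm{Var}(Y)=\rho(1-\rho)I$ and $\mathrm{Cov}(Y,Y')=-\rho I$. Its second moments are bounded.

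Let $g(z)$ be the mean of $Y/|Y|$ under this normal law. It is smooth, bounded and Lipschitz. By symmetry, $g(z)=\beta(|z|)z/|z|$, with $\beta(0)=0$ and $\beta>0$ elsewhere. Regressing $Y'$ on $Y$ and differentiating the normal density gives
$$A(\omega,\omega)=E_{\omega,\omega}\langle Y/|Y|,Y'\rangle=\langle z,g(z)\rangle-\operatorname{div}g(z)+o_P(1).$$
Let $G(\omega)=E_{\omega,\omega}(Y/|Y|)=g(z)+o_P(1)$. Then $a_j=\epsilon\langle X_j,G-\omega_j\partial_jG\rangle$, and $|\nabla G|\le C$ by Lemma 6.1. So $a$ is within $o_P(1)$ of the vector $(\epsilon\langle X_j,g(z)\rangle)_j$. Consequently, (3.3) gives $z'=g(z)+o_P(1)$.

By Gronwall's inequality, $T_n$ is therefore within $o_P(1)$ of the path
$$T=x\beta(x)-\beta'(x)-(d-1)\beta(x)/x,\qquad\text{where }x'(t)=\beta(x(t)),\quad x(0)=|z_n| .$$
As $t$ runs over $\mathbb R$, $x(t)$ increases from $0$ to $\infty$. Integrating $T\,dt=T\,dx/\beta(x)$ shows that
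$$w(t)\,dt\ \propto\ x^{d-1}e^{-x^2/2}\,dx .$$
Hence $p(T)\to p_n^\chi$ as $R\to\infty$, for every $z_n\neq0$. The law of $z_n$ does not depend on $n$, so the claim follows.

*Growing $d$.* Now $|Y|/\sqrt{\rho d}\to1$ in $L^2$. So Lemma 6.3 applies with $\tilde\psi_S(x)=\langle x,Y\rangle/\sqrt{\rho d}$. Let $\Gamma$ have entries $\langle X_i,X_j\rangle/(n\sqrt d)$ off the diagonal and zeros on it. Then
$$v(\omega)=\sqrt\rho\,\Gamma\omega,\qquad H(\omega)=\sqrt\rho\,\omega^\top\Gamma\omega .$$
Expanding the trace gives $E\,\mathrm{tr}\,\Gamma^4=O(1/d+1/n)$, so the operator norm of $\Gamma$ is $o_P(1)$. Also
$$\mathbf 1^\top\Gamma\mathbf 1=(|z_n|^2-d)/\sqrt d+o_P(1).$$

Next we show that $|\Gamma\mathbf 1|^2\to1$ in probability. The entries of $n\sqrt d\,\Gamma\mathbf 1$ are $\sqrt n\langle X_i,z_n\rangle-|X_i|^2$. Center these over $i$. The first terms then have sum of squares distributed as $n|z_n|^2\chi^2_{n-1}$, which is $n^2d\{1+o_P(1)\}$. The second terms have sum of squares $O_P(nd)$. Finally, the component of $\Gamma\mathbf 1$ along $\mathbf 1$ has squared length $O_P(1/n)$.

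It follows from (3.3) that $|\omega(t)-\mathbf 1-t\sqrt\rho\,\Gamma\mathbf 1|=o_P(1)$, and so
$$T_n(t)=\sqrt{2\rho}\,\frac{|z_n|^2-d}{\sqrt{2d}}+2\rho t+o_P(1).$$
Apply (8.2) with $\sigma^2=2\rho$, together with the normal approximation to $\chi^2_d$. ∎
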